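# Random-Enough Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a translation-invariant kernel can be learned in a given amount of time. On $n$ points, the kernel that memorizes the sample has margin at least $n^{-1/2}$. We prove that reaching $n^{-1/2+\varepsilon}$ is NP-hard under randomized reductions, even when a single Fourier feature separates the data with margin $1-\varepsilon$. Beyond polynomial time, reweighted random features approximate the best SVM objective within a factor $r$ in time $\exp(O((n/r)\log r))$. Improving this exponent by more than a polylogarithmic factor would give a subexponential algorithm for decoding random linear codes.

## 1 Introduction

Should Fourier features be sampled or searched for? Bullins, Zhang and Zhang (2018) make the case for searching. They treat the choice of a translation-invariant kernel as a game whose value determines the SVM margin, and solve it by repeatedly locating a peak in the Fourier transform of the reweighted data. Their convergence theorem assumes that these peaks are nearly global maxima. They use Langevin dynamics as a heuristic for this step, and ask for faster ways to find peaks.

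We bound what any implementation of this step, or any other kernel learner, can guarantee. We construct datasets on which one low-bandwidth sinusoid classifies almost perfectly. Yet it is NP-hard to find a kernel, with any number of features, that does appreciably better than memorization.

We then allow more than polynomial time. Here we analyze an algorithm that never searches: it draws frequencies without looking at the labels and reweights them. Our construction shows that its tradeoff between time and margin is essentially optimal, unless random linear codes can be decoded much faster than by information-set decoding.

### 1.1 Related Work

Random features are due to Rahimi and Recht (2007). Sinha and Duchi (2016) proposed reweighting a random pool, which is a form of multiple kernel learning (Lanckriet et al., 2004). Our analysis of the pool uses the comparison of $L_\infty$ and $L_{2p}$ norms from Barvinok (2002).

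The closest lower bound is that of Håstad and Venkatesh (2004), on the advantage over a random assignment for $n$ parity equations. This is the Boolean analogue of kernel alignment. They give an $O(\sqrt n)$-approximation and nearly matching hardness, and we borrow their idea of summing equations and subsampling. A margin bound needs two more properties: the good feature must fit *every* example, and the negative case must exclude a continuum of frequencies.

Bruna et al. (2021) and Song, Zadik and Bruna (2021) show that a hidden sinusoid is hard to learn, by any predictor, under cryptographic lattice assumptions. Our main theorem concerns kernel methods and needs only $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For neural features, Celentano, Misiakiewicz and Montanari (2021) prove that minimum $\mathcal F_1$-norm interpolation is NP-hard at inverse-polynomial accuracy.

Reading a distance from a Fourier sum over dual vectors follows Aharonov and Regev (2005). Our passage from label cover to linear equations adapts Arora et al. (1997).

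### 1.2 Our Contributions

We give an inapproximability theorem for translation-invariant kernel learning whose gap covers essentially the whole range $[n^{-1/2},1]$ of optimal margins. It applies to kernel alignment and to hard- and soft-margin SVMs, and it holds even in dimension one.

We also show that $\exp(\min\{n/r,R^2\}\,n^{\varepsilon})$ random features compete within a factor $r\ge r_0(\varepsilon)$ with every kernel of bandwidth $R$. Two reductions match these exponents. Random decoding matches $n/r$ up to a factor $O(\log^3 n)$. Worst-case 3SAT matches both terms up to $n^{\varepsilon}$, provided that formulas of size $N$ need time $\exp(N^{1-o(1)})$.

## 2 Preliminaries

### 2.1 The Margin Game

A sample consists of $n$ distinct points $x_i\in\mathbb Z^d$, written in binary, with labels $y_i\in\{\pm1\}$. Let $\mathcal L$ be the set of symmetric probability measures on $\mathbb R^d$. By Bochner's theorem, the normalized translation-invariant kernels are
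$$k_\lambda(x,x')=\int\cos\langle\omega,x-x'\rangle\,d\lambda(\omega),\qquad \lambda\in\mathcal L .$$
The *bandwidth* of a frequency $\omega$ is $\|\omega\|_2\max_i\|x_i\|_2$. The bandwidth of $\lambda$ is the supremum of this quantity over its support.

Write $\iota=\sqrt{-1}$. Following Bullins et al., define
$$v_\alpha(\omega)=\Big|\sum_i\alpha_iy_ie^{\iota\langle\omega,x_i\rangle}\Big|^2,\qquad F(\alpha,\lambda)=\mathbf 1^\top\alpha-\frac12\int v_\alpha\,d\lambda,$$
$$V_C(\lambda)=\sup\{F(\alpha,\lambda):\ 0\le\alpha_i\le C,\ y^\top\alpha=0\}.$$
The learner minimizes $V_C$, for a fixed $C\in[1,\infty]$. The hard *margin* of $\lambda$ is $(2V_\infty(\lambda))^{-1/2}$, and its *alignment* is $\int v_{\mathbf 1}\,d\lambda$. The uniform measure on $[-\pi,\pi]^d$ has Gram matrix $I$, so it has alignment $n$ and margin at least $n^{-1/2}$.

We call $\lambda$ an *$r$-approximation* if $V_C(\lambda)\le rV_C(\lambda')$ for all $\lambda'\in\mathcal L$. It is an $r$-approximation *against bandwidth $R$* if this holds for all $\lambda'$ of bandwidth at most $R$. The output $\lambda$ is unrestricted in both cases.

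Our lower bounds only require the learner to produce the Gram matrix of $\lambda$. Algorithms may be randomized with bounded error. Real numbers are computed to polynomial precision, and running times omit factors polynomial in the input length.

### 2.2 Gap Systems

Let $|z|$ denote Hamming weight. A *$(w,W,J)$-system* is a linear system $Az=b$ over $\mathbb F_2$, in $m$ unknowns, of one of two types:

- **Light:** some solution has $|z|\le w$.
- **Heavy:** every $z\in\mathbb F_2^m$ has $|z|\ge W$ or $|Az-b|\ge J$.

**Theorem 2.1** (Song, 2026; see Gao, 2026, Theorem 1.1). *Given $A,b,w$, it is NP-hard to decide whether a $(w,w\sqrt m,1)$-system is light or heavy.*

A label cover instance is a bipartite multigraph with a possibly partial map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$.

**Theorem 2.2** (Moshkovitz and Raz, 2010). *For each fixed $\delta>0$, 3SAT with $N$ clauses reduces in polynomial time to label cover with $N^{1+o(1)}$ edges and a constant alphabet. Satisfiable formulas give satisfiable instances. Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.*

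## 3 Algorithms

### 3.1 Hiding a Linear System in a Dataset

All our lower bounds use the same generator. Each example records a random sum of equations, and its label records the right-hand side.

> **Algorithm 1: Hard datasets**
>
> *Input:* a $(w,W,J)$-system and an integer $n$.
>
> Set $\ell=\lfloor\sqrt{W/(4\ln n)}\rfloor$ and $\tau=\min\{\frac12,\frac{\ln n}{2J}\}$. Repeat independently $n$ times:
> 1. Draw $h$ with one independent Bernoulli$(\tau)$ entry per equation.
> 2. Set $u=A^\top h\bmod 2\in\{0,1\}^m$ and $y=(-1)^{\langle h,b\rangle}$.
> 3. Draw independent uniform signs $\zeta_j,\xi_j$, and set $x_j=2\ell u_j\zeta_j+\xi_j$ for $j\le m$.
> 4. Output $(x,y)$.

A solution $z$ corresponds to the frequency $\pi z/(2\ell)$. The jitter $\xi$ barely disturbs this frequency when $z$ is light, and erases it when $z$ is heavy. The signs $\zeta$ make every other real frequency act as a damped mixture of parities.

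**Proposition 3.1.** *Suppose $36\ln n\le W\le m\le n/(100\ln n)$. With probability $1-O(1/n)$, Algorithm 1 outputs distinct points with the following properties.*

*(a) For a light system, there are $\lambda\in\mathcal L$ and $\omega\in\{0,\frac{\pi}{2\ell}\}^m$ such that, for all $i$,*
$$y_ik_\lambda(x_i,0)\ge n^{-20w/W},\qquad y_i\cos\langle\omega,x_i\rangle\ge1-\frac{40w\ln^2n}{W}.$$
*Both $\omega$ and the support of $\lambda$ lie in the ball of radius $\pi\sqrt w/(2\ell)$.*

*(b) For a heavy system,*
$$\sup_{\omega\in\mathbb R^m}v_{\mathbf 1}(\omega)\le25\,mn\ln n,\qquad \inf_{\lambda\in\mathcal L}V_1(\lambda)\ge\frac{n}{800\,m\ln n}.$$

The proof is in Appendix B.

### 3.2 Sampling and Reweighting

> **Algorithm 2: Reweighted random features**
>
> *Input:* a sample and a pool $\Omega_0$ of frequencies, drawn independently of the labels.
>
> Return the $\lambda\in\mathcal L$ supported on $\pm\Omega_0$ that minimizes $V_C$.

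This is a convex program. It can be solved to any constant relative accuracy in time polynomial in $|\Omega_0|$. Section 4.2 specifies the pool.

## 4 Theory

### 4.1 Hardness of Beating Memorization

For a function $L=L(n)$, let $\mathrm{Gap}_\varepsilon(L)$ be the problem of distinguishing two kinds of samples of dimension at most $L$.

- **Yes:** one frequency of bandwidth at most $L$ has $y_i\cos\langle\omega,x_i\rangle\ge1-\varepsilon$ for all $i$.
- **No:** every $\lambda\in\mathcal L$ has alignment at most $Ln$ and $V_1(\lambda)\ge n/L$. In particular, its margin is at most $\sqrt{L/n}$.

**Theorem 4.1 (Main).** *Fix $\varepsilon\in(0,1)$.*

*(i) $\mathrm{Gap}_\varepsilon(n^\varepsilon)$ is NP-hard under randomized reductions.*

*(ii) Suppose that for some $\delta>0$, 3SAT has no randomized algorithm with running time $2^{N^\delta}$. Then for some constant $c$, $\mathrm{Gap}_\varepsilon(\ln^cn)$ has no polynomial-time algorithm.*

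*If the bandwidth promise is dropped, both statements hold in dimension one, with $O(L)$-bit points.*

We prove this in Appendix C. On Yes instances the highest peak of $v_{\mathbf 1}$ is at least $(1-\varepsilon)^2n^2$, while a uniformly random frequency has expected height $n$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time peak finder can guarantee height above $n^{1+\varepsilon}$.

The obstacle is computational, since the good kernel has small bandwidth and a large margin. It persists with any polynomial number of samples.

**Corollary 4.2.** *Consider distributions on $\{-d,\dots,d\}^d\times\{\pm1\}$ for which some $\lambda$ of bandwidth at most $4d$ always satisfies $yk_\lambda(x,0)\ge0.99$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no $\mathrm{poly}(d)$-time learner can, for every such distribution, output*
$$f(x)=\mathrm{Re}\sum_tc_te^{\iota\langle\omega_t,x\rangle},\qquad \sum_t|c_t|\le\mathrm{poly}(d),$$
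*with expected hinge loss at most $0.99$.*

For comparison, the zero function has hinge loss $1$.

### 4.2 Guarantees for Random Features

**Theorem 4.3.** *For every sample with $n$ sufficiently large, each of the following holds with probability at least $0.9$.*

*(i) Let $11\le r\le n$. With a pool of $\exp(O((n/r)\log r))$ uniform frequencies from $[-\pi,\pi]^d$, Algorithm 2 returns an $r$-approximation.*

*(ii) Fix an integer $q\ge1$. With a pool of $\mathrm{poly}(n)\exp(R^2n^{1/q})$ uniform and isotropic Gaussian frequencies, it returns a $4^{q+2}$-approximation against bandwidth $R$.*

The proof is in Appendix D. In polynomial time, part (i) achieves $r=n/K$ for every constant $K$. Under its hypothesis, Theorem 4.1(ii) rules out $r=n/\ln^{c'}n$ for some constant $c'$.

### 4.3 Optimality Beyond Polynomial Time

In the decoding problem $\mathrm{Dec}(m,w)$, the matrix $A\in\mathbb F_2^{m/2\times m}$ is uniformly random. Given $(A,b)$, one must distinguish a uniform $b$ from $b=Az$, where $z$ is random of weight $w$. When $\log m\ll w\ll m$, information-set decoding and its standard refinements take time $2^{(1+o(1))w}$ (Canto Torres and Sendrier, 2016).

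**Theorem 4.4.**

*(i) Let $1\le r(n)\le n/\ln^4n$. Suppose an $r$-approximation can be found in time $\exp(o(n/(r\log^2n)))$. Then $\mathrm{Dec}(m,w)$ can be solved in time $2^{o(w)}$ for*
$$m=2\Big\lfloor\frac{n}{12800\,r\ln n}\Big\rfloor,\qquad w=\Big\lfloor\frac{m}{200\ln n}\Big\rfloor .$$

*(ii) Fix $\mu\in(0,1)$ and $\nu,\sigma>0$. Suppose an $n^{1-\mu}$-approximation against bandwidth $n^{\nu/2}$ can be found in time $\exp(O(n^{\sigma\min\{\mu,\nu\}}))$. Then for every $\sigma'>\sigma$, 3SAT with $N$ clauses can be solved in randomized time $\exp(O(N^{\sigma'}))$.*

Both parts are unconditional reductions, proved in Appendix E. If decoding needs time $2^{\Omega(w)}$ at these parameters, then the time $T$ needed for an $r$-approximation satisfies
$$\Omega\Big(\frac{n}{r\log^2n}\Big)\le\log T\le O\Big(\frac{n\log r}{r}\Big)\qquad\text{for } 11\le r\le n/\ln^4n .$$

In part (ii), random features achieve every $\sigma>1$, while any $\sigma<1$ would solve 3SAT in time $\exp(N^{1-\Omega(1)})$. Hair and Sahai (2026) refer to recent refutations of the Exponential Time Hypothesis. We have not examined these, and we do not assume that hypothesis. Part (ii) transfers whatever exponent 3SAT actually has, and matches Theorem 4.3 when that exponent is $1$.

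## 5 Conclusion

No efficient algorithm can come close to the best translation-invariant margin on all data, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. If decoding is exponentially hard, searching for frequencies has essentially no worst-case advantage over sampling them. An explanation of the gains observed by Bullins et al. must therefore use properties of real data beyond a large margin and polylogarithmic bandwidth.

Our bounds do not cover rotation-invariant kernels, or the classification error of predictors with superpolynomial coefficients. It also remains to close the $\log^3n$ gap in the exponent.

## A Facts about the Margin Game

**Lemma A.1.** *If $y_ik_\lambda(x_i,0)\ge\gamma>0$ for all $i$, then $V_C(\lambda)\le1/(2\gamma^2)$ for all $C$.*

*Proof.* Let $\alpha\ge0$. Jensen's inequality and the symmetry of $\lambda$ give
$$\int v_\alpha\,d\lambda\ge\Big(\sum_i\alpha_iy_ik_\lambda(x_i,0)\Big)^2\ge\gamma^2(\mathbf 1^\top\alpha)^2.$$
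The claim follows because $s-\gamma^2s^2/2\le1/(2\gamma^2)$ for all $s$. ∎

**Lemma A.2.** *If $v_{\mathbf 1}\le\theta^2n^2$ everywhere and $n^{-1/2}\le\theta\le\frac12$, then $V_1(\lambda)\ge1/(32\theta^2)$ for all $\lambda\in\mathcal L$.*

*Proof.* Taking $\omega=0$ shows that the class sizes differ by at most $\theta n$. Balance them by giving weight $0$ to at most $\theta n$ points. Give all other points weight $t=1/(8\theta^2n)\le1$. This $\alpha$ is feasible, and $v_\alpha\le(2t\theta n)^2$ everywhere. Hence
$$F(\alpha,\lambda)\ge tn/2-2t^2\theta^2n^2=1/(32\theta^2).\qquad∎$$

**Lemma A.3.** *Let $\Omega_0$ be finite and $r\ge1$. Suppose $\sup_\Omega v_\alpha\le r\max_{\Omega_0}v_\alpha$ for all $\alpha$. Then the output $\lambda$ of Algorithm 2 satisfies $V_C(\lambda)\le rV_C(\lambda')$ for every $\lambda'\in\mathcal L$ supported on $\Omega$.*

*Proof.* The function $F$ is concave in $\alpha$ and affine in $\lambda$, which ranges over a compact simplex. By the minimax theorem,
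$$V_C(\lambda)=\sup_\alpha\Big[\mathbf 1^\top\alpha-\frac12\max_{\Omega_0}v_\alpha\Big]\le\sup_\alpha\Big[\mathbf 1^\top\alpha-\frac1{2r}\int v_\alpha\,d\lambda'\Big]=r\sup_\alpha F(\alpha/r,\lambda').$$
Finally, $\alpha/r$ is feasible whenever $\alpha$ is. ∎

## B Proof of Proposition 3.1

The assumption $W\ge36\ln n$ gives
$$\ell\ge3,\qquad \frac{W}{8\ln n}\le\ell^2\le\frac{W}{4\ln n}.\tag{1}$$
We first bound the correlation of the label with an arbitrary real frequency.

**Lemma B.1.** *For a heavy system, one example from Algorithm 1 satisfies $|\mathbb E\,ye^{\iota\langle\omega,x\rangle}|\le1/n$ for all $\omega\in\mathbb R^m$.*

*Proof.* Given $h$, the coordinates of $x$ are independent, and
$$\mathbb E[e^{\iota\omega_jx_j}\mid h]=\cos\omega_j\cos(2\ell u_j\omega_j)=p_j+(-1)^{u_j}q_j,$$
where $p_j=\cos\omega_j\cos^2(\ell\omega_j)$ and $q_j=\cos\omega_j\sin^2(\ell\omega_j)$.

Expand the product over $j$. Since $y(-1)^{\langle u,z\rangle}=(-1)^{\langle h,Az-b\rangle}$, averaging over $h$ gives
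$$\mathbb E\,ye^{\iota\langle\omega,x\rangle}=\sum_{z\in\{0,1\}^m}(1-2\tau)^{|Az-b|}\prod_{z_j=0}p_j\prod_{z_j=1}q_j,\tag{2}$$
with the convention $0^0=1$.

Put $\rho=1+1/(2\ell^2)$. Using $|\sin\ell t|\le\ell|\sin t|$ and $|\cos t|\le1-\frac12\sin^2t$, we have
$$|p_j|+\rho|q_j|=|\cos\omega_j|\Big(1+\frac{\sin^2(\ell\omega_j)}{2\ell^2}\Big)\le\Big(1-\frac{\sin^2\omega_j}{2}\Big)\Big(1+\frac{\sin^2\omega_j}{2}\Big)\le1.$$
So $\sum_z\rho^{|z|}\prod_{z_j=0}|p_j|\prod_{z_j=1}|q_j|\le1$, and the modulus of (2) is at most
$$\max_z\ \rho^{-|z|}(1-2\tau)^{|Az-b|}.$$
If $|z|\ge W$, the first factor is at most $e^{-W/(4\ell^2)}\le1/n$ by (1). Otherwise $|Az-b|\ge J$, and the second factor is at most $1/n$ by the choice of $\tau$. ∎

**Distinctness.** A point $x$ determines its $\xi$. Two points therefore coincide with probability at most $2^{-m}$, and $n^22^{-m}\le1/n$.

**Part (a).** Let $Az=b$ with $|z|\le w$, so that $(-1)^{\langle u,z\rangle}=y$. Let $\lambda$ be the law of a vector with independent uniform entries $\pm\pi/(2\ell)$ on the support of $z$, and zeros elsewhere. Every possible example satisfies
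$$yk_\lambda(x,0)=y\prod_{z_j=1}\cos\frac{\pi x_j}{2\ell}=\Big(\cos\frac\pi{2\ell}\Big)^{|z|}\ge e^{-\pi^2w/(4\ell^2)}\ge n^{-20w/W}.\tag{3}$$
Here we used (1) and the bound $\cos t\ge e^{-t^2}$ on $[0,\pi/6]$.

For $\omega=\pi z/(2\ell)$, we have $y\cos\langle\omega,x\rangle=\cos(\pi\langle z,\xi\rangle/(2\ell))$. By Hoeffding's inequality, all $n$ examples satisfy $|\langle z,\xi\rangle|\le2\sqrt{w\ln n}$, except with probability $2/n$. In that event each cosine is at least
$$1-\frac{\pi^2w\ln n}{2\ell^2}\ge1-\frac{40w\ln^2n}{W}.$$

**Part (b).** The function $g(\omega)=\frac1n\sum_iy_ie^{\iota\langle\omega,x_i\rangle}$ is $2\pi$-periodic in each coordinate. Take a grid on the torus with $n^4$ points per axis. Since $\|x_i\|_1\le3\ell m$, rounding $\omega$ to the grid changes $g$ by at most $3\pi\ell m/n^4\le1/n$.

Apply Hoeffding's inequality to the real and imaginary parts of $g$ at each grid point. Except with probability $4n^{4m}n^{-5m}$, all these deviations are at most $\sqrt{10m\ln n/n}$. Lemma B.1 then gives
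$$\sup|g|\le\sqrt{20m\ln n/n}+2/n\le\theta:=5\sqrt{m\ln n/n}.$$
This is the first claim. Since $n^{-1/2}\le\theta\le\frac12$, Lemma A.2 gives the second. ∎

## C Proof of the Main Theorem

Take a system from Theorem 2.1, with $W=w\sqrt m$. If it comes from a formula of size $N$, then $m\le N^{c_1}$ for a constant $c_1$. We may assume that $m$ is large and $w\ge1$. We may also assume $W\le m$, since otherwise a heavy system has no solution and Gaussian elimination decides the type.

Run Algorithm 1 with any $n$ satisfying $m^2\le n\le\lceil\exp(m^{1/5})\rceil$. Then Proposition 3.1 applies.

In the light case, the frequency it provides satisfies $y_i\cos\langle\omega,x_i\rangle\ge1-O(m^{-1/10})$. Its bandwidth is at most
$$(2\ell+1)\sqrt m\cdot\frac{\pi\sqrt w}{2\ell}\le4m.\tag{4}$$
In the heavy case, part (b) gives the No conditions for any $L\ge800m\ln n$. So for every such $L$ we have a reduction to $\mathrm{Gap}_\varepsilon(L)$, with error probability $O(1/n)$.

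For (i), take $n=m^{\lceil2/\varepsilon\rceil}$. Then $n^\varepsilon\ge m^2\ge800m\ln n$.

For (ii), take $\beta=\min\{1/5,\delta/(2c_1)\}$, $n=\lceil\exp(m^\beta)\rceil$ and $c=2+1/\beta$. Then $\ln^cn\ge800m\ln n$. A polynomial-time algorithm would decide the formula in time $\exp(O(N^{\delta/2}))$, contrary to the hypothesis.

**Dimension one.** Let $Q=4\ell mn$, and replace each $x$ by $\tilde x=\sum_{j=1}^mQ^jx_j$. This map is injective on the sample, and $\tilde x$ has $O(m\log n)$ bits. A scalar frequency $t$ acts exactly as the vector frequency $(tQ^j)_j$, so the No conditions are preserved.

Given the good frequency $\omega\in\{0,\pi/(2\ell)\}^m$, put $t=\sum_j\omega_jQ^{-j}$. Since $Q\omega_j\in2\pi\mathbb Z$ for every $j$,
$$tQ^j\equiv\omega_j+e_j\pmod{2\pi},\qquad |e_j|\le\frac{\pi}{2\ell(Q-1)}.$$
Thus $t\tilde x$ and $\langle\omega,x\rangle$ differ modulo $2\pi$ by at most $4m/(Q-1)\le1/n$. This preserves the Yes inequality for large $m$. ∎

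*Remark.* Part (i) only needs $W/w\gg\log^2m$. It therefore also follows from Lemma E.1 below and the NP-hardness of label cover with soundness $\log^{-3}$ of the instance size (Dinur and Steurer, 2014, Corollary 1.4).

**Proof of Corollary 4.2.** Use the same system, with $d=m$. Supply the learner with examples from the distribution of Algorithm 1, with parameter $n=\lceil\exp(\ln^2m)\rceil$. Each example takes polynomial time to generate.

For a light system, (3) and (4) show that the learner's promise holds. For a heavy system, Lemma B.1 shows that every allowed $f$ has expected hinge loss at least
$$1-\mathbb E\,yf(x)\ge1-\mathrm{poly}(m)/n=1-o(1).$$
Since $|f|\le\mathrm{poly}(m)$, polynomially many fresh examples estimate the loss to within $0.001$. This decides the type of the system. ∎

## D Proof of Theorem 4.3

For $c\in\mathbb R^n$, write $P_c(\omega)=\sum_ic_ie^{\iota\langle\omega,x_i\rangle}$ and $\|P_c\|_0=\max_{\Omega_0}|P_c|$. By Lemma A.3, it suffices to compare $\sup|P_c|$ with $\|P_c\|_0$, simultaneously for all $c$.

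**Part (i).** Fix an integer $p\ge1$, and let $U$ be the set of sums of $p$ sample points, with repetition allowed. Then
$$|U|\le D:=\binom{n+p-1}{p}\le\big(e(1+n/p)\big)^p.$$
For uniform $\omega$, the vector $\phi(\omega)=(e^{\iota\langle\omega,s\rangle})_{s\in U}$ satisfies $\mathbb E\,\phi\phi^*=I$ and $\|\phi\|_2^2\le D$.

By the matrix Chernoff inequality (Tropp, 2012), the average of $M$ independent copies of $\phi\phi^*$ is at least $I/2$, except with probability $De^{-M/(8D)}$. Take $M=\lceil8D\ln(20D)\rceil$, so that this probability is at most $1/20$.

Now $P_c^p=\sum_{s\in U}g_se^{\iota\langle\omega,s\rangle}$ for some coefficients $g$. On the good event, every $c$ satisfies
$$\sup|P_c|^{2p}\le D\|g\|_2^2\le2D\|P_c\|_0^{2p}.\tag{5}$$
With $p=\lceil4en/r\rceil$, we get $(2D)^{1/p}\le2e(1+n/p)\le2e+r/2\le r$. Moreover, $\log M=O(p\log r)=O((n/r)\log r)$.

**Part (ii).** First put the uniform frequencies from part (i), with $p=1$, into the pool. By the second inequality in (5), with probability at least $0.95$,
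$$\|P_c\|_0\ge\|c\|_2/\sqrt2\ge1/n\qquad\text{whenever }\|c\|_1=1.\tag{6}$$

Rescale points and frequencies so that $\max_i\|x_i\|_2=1$, and put $t_0=n^{-1/q}$. For each $j=1,\dots,q$, add $\lceil n^4e^{R^2/t_0}\rceil$ draws from $\mathcal N(0,jt_0I)$ to the pool.

Fix $c$ with $\|c\|_1=1$. Let $S_c=\max_{\|\omega\|_2\le R}|P_c(\omega)|$, attained at $\omega^*$. For $Z\sim\mathcal N(0,I)$, define
$$H(t)=\mathbb E\,P_c(\omega^*+\sqrt t\,Z)=\sum_ic_ie^{\iota\langle\omega^*,x_i\rangle}e^{-t\|x_i\|_2^2/2}.$$
Its $q$-th finite difference satisfies
$$\Big|\sum_{j=0}^q(-1)^j\binom qjH(jt_0)\Big|\le\sum_i|c_i|\big(1-e^{-t_0\|x_i\|_2^2/2}\big)^q\le1/n.$$
Since $|H(0)|=S_c$, some $t=jt_0$ with $1\le j\le q$ has $|H(t)|\ge2^{-q}(S_c-1/n)$.

Let $B=\{\omega:|P_c(\omega)|\ge|H(t)|-1/n\}$. Because $|P_c|\le1$, the set $B$ has probability at least $1/n$ under $\mathcal N(\omega^*,tI)$. The likelihood ratio of this law to $\mathcal N(0,tI)$ has second moment $e^{\|\omega^*\|_2^2/t}$. By Cauchy–Schwarz, $B$ has probability at least $n^{-2}e^{-R^2/t_0}$ under $\mathcal N(0,tI)$. The pool therefore misses $B$ with probability at most $e^{-n^2}$.

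Take a union bound over a $(1/n)$-net of the $\ell_1$ unit sphere, of size at most $(3n)^n$. Both $S_c$ and $\|P_c\|_0$ are $1$-Lipschitz in $c$ for the $\ell_1$ norm. Hence, with probability at least $0.95-o(1)$, every $c$ on that sphere satisfies
$$S_c\le2^q\big(\|P_c\|_0+2/n\big)+2/n\le2^{q+2}\|P_c\|_0,$$
where the last step uses (6). By homogeneity, $S_c^2\le4^{q+2}\|P_c\|_0^2$ for all $c$. ∎

## E Proof of Theorem 4.4

In both parts we run the learner on the output of Algorithm 1. We then compute $V_1(\lambda)\le V_C(\lambda)$ from its Gram matrix by convex quadratic programming.

**Part (i).** There are at most $2^{0.47m}$ vectors of weight at most $m/10$. A uniform $b$ therefore gives a heavy $(w,m/10,1)$-system, except with probability $2^{-0.03m}$. A planted $b$ gives a light one. Since $\Omega(\log^3n)\le m\le n/(6400\ln n)$, Proposition 3.1 applies for large $n$.

In the light case, $n^{-20w/W}\ge1/e$. By Lemma A.1, the optimum is at most $e^2/2<4$, so the learner achieves $V_1\le4r$. In the heavy case, every kernel has $V_1\ge n/(800m\ln n)\ge8r$. This distinguishes the two cases.

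Finally, $w=\Theta(n/(r\log^2n))=\Omega(\log^2n)$. Both the learner and the polynomial overhead thus take time $2^{o(w)}$. ∎

For part (ii) we use sparse equations, which keep the bandwidth small.

**Lemma E.1.** *Consider a label cover instance with $E$ edges that is either satisfiable or at most $\delta$-satisfiable. It can be converted in polynomial time into a $(3E,\frac{E}{8\delta},\frac E4)$-system that is light or heavy, respectively. The system has $O(E|\Sigma|)$ unknowns and equations, and each equation involves at most $|\Sigma|+1$ unknowns.*

*Proof.* Delete isolated vertices. Introduce unknowns $z_{v,a}$ and $z_{e,a}$ for all vertices $v$, edges $e$ and labels $a$. For each edge $e=(u,v)$ and all labels $a,a'$, impose
$$\sum_az_{e,a}=1,\qquad z_{e,a}=z_{u,a},\qquad\sum_{a:\,\pi_e(a)=a'}z_{e,a}=z_{v,a'}.$$
Also impose $z_{e,a}=0$ wherever $\pi_e(a)$ is undefined. A satisfying labeling gives a solution of weight at most $3E$.

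Now suppose the instance is at most $\delta$-satisfiable, and fix any $z$. Put $S_v=\{a:z_{v,a}=1\}$. Call $e=(u,v)$ *good* if all its equations hold and $|S_u|\le1/(4\delta)$. On a good edge, $|S_v|$ is odd and each element of $S_v$ has a preimage in $S_u$. Choosing labels uniformly from the nonempty lists thus satisfies each good edge with probability at least $4\delta$. So at most $E/4$ edges are good.

If $|Az-b|<E/4$, then more than $E/2$ edges satisfy their equations without being good. Each of these has more than $1/(4\delta)$ nonzero unknowns $z_{e,a}$. Hence $|z|\ge E/(8\delta)$. ∎

**Part (ii).** Let $\kappa=\min\{\mu,\nu\}$. Choose $\eta\in(0,\kappa)$ with $\sigma\kappa/(\kappa-\eta)<\sigma'$, and put $\delta=\eta/2000$. Apply Theorem 2.2 and Lemma E.1, adding unused unknowns if necessary so that $W\le m$. Then $m=O(E)$ and $E=N^{1+o(1)}$. Run Algorithm 1 with $n=\lceil E^{1/(\kappa-\eta)}\rceil$. Proposition 3.1 applies for large $N$.

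Here $\tau=O(\log n/E)$ and there are $O(E)$ equations. By a Chernoff bound, all examples have $|h|=O(\log n)$, except with probability $1/n$. Each equation has bounded size, so $|u|=O(\log n)$ as well.

In the light case, the kernel of Proposition 3.1(a) therefore has bandwidth at most
$$\frac{\pi\sqrt{3E}}{2\ell}\Big(2\ell\cdot O(\sqrt{\log n})+\sqrt m\Big)=O(\sqrt{E\log n})\le n^{\nu/2}.$$
Since $20w/W=480\delta$, Lemma A.1 bounds its objective by $n^{960\delta}\le n^{\eta/2}$. The learner thus achieves $V_1\le n^{1-\mu+\eta/2}$.

In the heavy case, every kernel has
$$V_1\ge\frac{n}{800m\ln n}=\Omega\Big(\frac{n^{1-\mu+\eta}}{\log n}\Big).$$
These two ranges are disjoint for large $n$, so the value of $V_1$ decides the formula. The running time is
$$\exp(O(n^{\sigma\kappa}))=\exp\big(O(E^{\sigma\kappa/(\kappa-\eta)})\big)\le\exp(O(N^{\sigma'})).\qquad∎$$
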